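# Upgrading Nodes for Radius and Diameter: The Trade-off Between Cost and Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

In the node upgrading model, paying for a node multiplies the delay of each incident link by a fixed factor $x\in(0,1)$. We ask how much more than the optimum an algorithm must spend to bring every node close to a source, if it may exceed the delay bound by a constant factor $\alpha$.

For quasi-polynomial time algorithms we determine the answer up to a factor $\log^{\varepsilon}n$, assuming that NP has no zero-error randomized quasi-polynomial time algorithms. The cost factor is essentially $\log^2 n$ for $1<\alpha<2-x^2$, and essentially $\log n$ for $2-x^2<\alpha<x^{-2}$. At $\alpha=x^{-2}$ no upgrade is needed. The lower bounds also hold for the diameter.

We then treat the limiting problem in which an unpaid link is unusable, the minimum cost spanning tree of bounded diameter. Unless NP has quasi-polynomial time algorithms, its cost cannot be approximated within $\log^{1-\varepsilon}n$, even if the diameter bound may be exceeded by any polylogarithmic factor. The same hardness holds for single-sink non-uniform buy-at-bulk network design in undirected graphs with edge costs. There, the known bounds were $\Omega(\log\log n)$ and $O(\log n)$.

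## 1 Introduction

Network upgrading asks how to spend money on the nodes of an existing network so that it performs better. Paik and Sahni [18] introduced a model in which an upgrade speeds up all links at a node by a fixed factor. Krumke, Noltemeier, Marathe and Ravi [14] measured performance by the slowest link of a spanning tree, and showed that the best approximation ratio is $\Theta(\log n)$.

A message, however, experiences the sum of the delays along its route. In this paper we measure performance by the largest such sum, either from a given source (the radius) or over all pairs (the diameter).

Upgrades shorten a route by at most a factor $x^2$. An algorithm that upgrades nothing therefore misses a feasible delay bound by at most a factor $x^{-2}$. We show that any constant improvement on this requires a nearly logarithmic overrun in cost. For the radius we also locate a second threshold, at $2-x^2$, below which the overrun must be nearly $\log^2 n$. The lemma behind these lower bounds also gives nearly tight hardness results for classical design problems with separate edge costs and edge lengths.

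Section 2 defines the problems and states the results with their complexity assumptions. Section 3 gives the algorithm. Section 4 proves the lower bounds for fixed $x$, and Section 5 proves those for trees of bounded diameter.

## 2 Our Contributions

### 2.1 Problem Formulation

Let $G=(V,E)$ be a connected undirected graph on $n$ nodes, with nonnegative rational delays $d(e)$ and node costs $\mathrm{cost}(v)$. Unless stated otherwise, $x\in(0,1)$ is a fixed rational number. After a set $S\subseteq V$ is upgraded, an edge $e$ has delay $x^{|e\cap S|}d(e)$. We write $\mathrm{dist}_S$ for the resulting distances.

**Definition 2.1** In *Radius Upgrade* we are given a source $r$ and a bound $\delta>0$. We seek a cheapest set $S$ with $\mathrm{dist}_S(r,v)\le\delta$ for all $v$. In *Diameter Upgrade* the bound applies to all pairs of nodes.

We consider only feasible instances and denote the optimal cost by OPT. An *$(\alpha,\beta)$-approximation* returns a solution that meets the bound $\alpha\delta$ and costs at most $\beta\cdot\mathrm{OPT}$. We call $\alpha$ the *stretch*.

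We also study three problems on undirected graphs whose edges have a nonnegative cost and a nonnegative length.

- *Radius Tree*: find a cheapest spanning tree in which all nodes are within distance $\delta$ of $r$.
- *Diameter Tree*: find a cheapest spanning tree of diameter at most $\delta$.
- *Cost-Distance*: connect weighted terminals to $r$ by a tree, minimizing its cost plus the weighted sum of the terminals' distances to $r$ in the tree. This is the standard form of single-sink non-uniform buy-at-bulk network design.

QP denotes deterministic time $2^{\mathrm{polylog}\,n}$, and ZPQP its zero-error randomized analogue.

### 2.2 Summary of Results

Throughout, $\varepsilon>0$ is an arbitrarily small constant.

**Theorem 2.2** Radius Upgrade has deterministic quasi-polynomial time approximations with guarantees $(1+\varepsilon,\ O(\log^2n/\log\log n))$ and $(2-x^2+\varepsilon,\ O(\log n))$. Radius Tree has one with guarantee $(2+\varepsilon,\ O(\log n))$. The diameter problems have the same guarantees with the stretch doubled.

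**Theorem 2.3** Suppose $\mathsf{NP}\not\subseteq\mathsf{ZPQP}$, and fix $x$ and $\alpha\ge1$. Neither Radius Upgrade nor Diameter Upgrade has a quasi-polynomial time approximation with guarantee

(a) $(\alpha,\ \log^{2-\varepsilon}n)$, if $\alpha<2-x^2$;

(b) $(\alpha,\ \log^{1-\varepsilon}n)$, if $\alpha<x^{-2}$.

In particular, if the budget may not be exceeded, upgrading nothing gives the best possible constant guarantee on the delay.

| Stretch | Hardness result | Approximation result |
|---|---|---|
| $1<\alpha<2-x^2$ | $\log^{2-\varepsilon}n$ | $O(\log^2n/\log\log n)$ |
| $2-x^2<\alpha<x^{-2}$ | $\log^{1-\varepsilon}n$ | $O(\log n)$ |
| $\alpha\ge x^{-2}$ | none | cost $0$ |

*Table 1: The cost factor for Radius Upgrade in quasi-polynomial time.*

**Theorem 2.4** Suppose $\mathsf{NP}\not\subseteq\mathsf{QP}$.

(a) For constants $\gamma>0$ and $0<\varepsilon<1-\gamma$, Radius Tree and Diameter Tree have no quasi-polynomial time $(2^{\log^\gamma n},\ \log^{1-\gamma-\varepsilon}n)$-approximation. The same holds for both upgrading problems when $x$ is part of the input.

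(b) Cost-Distance has no quasi-polynomial time approximation within $\log^{1-\varepsilon}n$.

Taking $\gamma$ small rules out the cost factor $\log^{1-\varepsilon}n$ at every polylogarithmic stretch. For the two tree problems, the exponent $1-\gamma$ is best possible (Remark 5.3).

Our algorithms are not polynomial time, and our hard instances use non-uniform costs. We do not settle the boundary case $\alpha=2-x^2$. For Diameter Upgrade with fixed $x$, the upper and lower bounds meet only when $4-2x^2<\alpha<x^{-2}$.

### 2.3 Related Work

Paik and Sahni [18] proved that Diameter Upgrade is NP-hard. Logarithmic ratios are known for the bottleneck [14] and the total weight [13] of a spanning tree, the latter for polynomially bounded weights. The Set Cover reduction of [14] adapts to the radius, but only for stretch below $1/x$.

For Diameter Tree, Marathe et al. [15] gave a polynomial time $(O(\log n),O(\log n))$-approximation. Other polynomial time trade-offs appear in [8, 11]. Hershkowitz and Huang [9] proved $\log^{2-\varepsilon}n$ hardness for Radius Tree at stretch below 2. Theorem 2.2 shows that, in quasi-polynomial time, this hardness ends at stretch 2. We know of no earlier hardness result for these problems at polylogarithmic stretch.

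Cost-Distance has an $O(\log n)$-approximation [16]. The best lower bound known to us is the $\Omega(\log\log n)$ of Chuzhoy, Gupta, Naor and Sinha [3]. For arbitrary demand pairs, Andrews [1] proved $\log^{1/2-\varepsilon}n$ hardness. Gholami and Hajiaghayi [4] recently gave a logarithmic approximation for that problem and noted that it is optimal when nodes carry costs. Theorem 2.4(b) uses only edge costs and one sink.

We borrow several ideas. Our algorithm calls the tree orienteering algorithm of Ghuge and Nagarajan [5], and its last phase is a quotient-cost greedy as in [12, 14]. The tree of Label Cover instances in Section 4, its random groups and its quadratic recurrence follow Halperin and Krauthgamer [7] and Halperin et al. [6]. We need a stronger version in which a solution may skip most edges of a path, and we prove it in full. Recursing on one subinstance per element is an idea from [3]. The graph in Section 5 is modelled on the diamond graphs of [10].

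## 3 An Approximation Algorithm for Radius Upgrade

### Overview

We first build a few partial solutions that together miss any given node with small probability. The missed nodes then carry only a small part of the optimal cost. Each missed node can be served from its nearest served ancestor in an optimal shortest path tree. This remaining task is cheap enough to absorb the extra loss of solving it approximately.

Fix a small constant $\eta>0$ with $1/\eta$ an integer. We use the following result.

**Theorem 3.1** ([5]) Given a directed graph on $N$ nodes with nonnegative arc costs, a root, a budget and a nonnegative monotone submodular function on node sets, one can find in deterministic quasi-polynomial time a rooted arborescence within the budget whose value is within a factor $O(\log N/\log\log N)$ of the maximum.

Call $Z\subseteq V$ *$(b,\delta')$-reachable from $a$* if some $S$ with $\mathrm{cost}(S)\le b$ has $\mathrm{dist}_S(a,z)\le\delta'$ for all $z\in Z$.

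**Lemma 3.2** There are an integer $2\le\rho=O(\log n/\log\log n)$ and a quasi-polynomial time procedure $\mathrm{Reach}(a,b,\delta',w)$, where $w$ is a nonnegative weighting of $V$, with the following properties. It returns sets $S$ and $Z$ with $\mathrm{cost}(S)\le b$ and $\mathrm{dist}_S(a,z)\le(1+\eta)\delta'$ for all $z\in Z$. Moreover, $w(Z)\ge w(Z')/\rho$ for every set $Z'$ that is $(b,\delta')$-reachable from $a$.

**Proof:** Put $\Delta=\eta\delta'/n$. Create states $(u,s,t)$ with $u\in V$, $s\in\{0,1\}$ and $t\in\{0,\dots,n/\eta+n\}$. For each edge $uv$, in both directions, add the arcs
$$(u,s,t)\to\bigl(v,\ s',\ t+\lceil x^{s+s'}d(uv)/\Delta\rceil\bigr)$$
of cost $s'\cdot\mathrm{cost}(v)$, whenever the head exists. A new root has an arc of cost $s\cdot\mathrm{cost}(a)$ to $(a,s,0)$. The value of a set of states is the total weight of the nodes occurring in it, which is a coverage function.

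A shortest path tree witnessing that $Z'$ is reachable gives an arborescence of cost at most $b$ and value at least $w(Z')$. Apply Theorem 3.1. Let $Z$ be the nodes occurring in its output, and let $S$ be those occurring with $s=1$. Then $\mathrm{cost}(S)\le b$, and every node of $Z$ is within $(n/\eta+n)\Delta=(1+\eta)\delta'$ of $a$. □

Let $\mathcal B=\{0\}\cup\{2^j\mathrm{cost}(v): v\in V,\ 0\le j\le\lceil\log_2n\rceil\}$. Every node set $S$ has some $b\in\mathcal B$ with $\mathrm{cost}(S)\le b\le2\,\mathrm{cost}(S)$. Put $m=\lceil4\rho\ln n\rceil$ and $t=\lceil4\rho\ln\rho\rceil=O(\log n)$. We run Figure 1 for every $B\in\mathcal B$ and return the cheapest recorded set.

> 1. Give every node weight 1. For $j=1,\dots,m$, let $(S_j,Z_j)=\mathrm{Reach}(r,B,\delta,w)$ and halve the weights in $Z_j$.
> 2. For every $(j_1,\dots,j_t)\in\{1,\dots,m\}^t$, perform Steps 3–5.
> 3. Let $S_0=S_{j_1}\cup\dots\cup S_{j_t}$. Call $a$ an *anchor* if $\mathrm{dist}_{S_0}(r,a)\le(1+\eta)\delta$, and put $\delta_a=(2-x^2+\eta)\delta-\mathrm{dist}_{S_0}(r,a)$. Let $U$ be the set of non-anchors. Set $S=S_0$ and $W=U$.
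> 4. While $W\neq\emptyset$:
>    - Form a *candidate* for each anchor $a$, each $s\in\{0,1\}$ and each $b\in\mathcal B$, by calling $\mathrm{Reach}(a,b,\delta_a,w)$ $\rho$ times. Here $w$ is the indicator of the nodes of $W$ not yet returned in these calls, and $a$ is treated as free if $s=1$.
>    - The candidate's *price* is $s\cdot\mathrm{cost}(a)+\rho b$. Its *gain* is the number of nodes of $W$ returned.
>    - Among candidates of positive gain, take one minimizing price/gain. Add its upgrades to $S$ and remove its returned nodes from $W$.
> 5. Record $S$.

*Figure 1: The algorithm for Radius Upgrade.*

Some candidate with $a=r$ always has positive gain, and $m^t=n^{O(\log\log n)}$. Hence the running time is quasi-polynomial. Every recorded set has radius at most $(1+\eta)(2-x^2+\eta)\delta$.

To bound the cost, fix an optimal set $S^*$ and a value $B\in\mathcal B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

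### An Averaging Lemma

**Lemma 3.3** Every node lies in at least $m/(4\rho)$ of the sets $Z_j$. For some tuple in Step 2, $\mathrm{cost}(S^*\cap U)\le B/\rho$.

**Proof:** The set $V$ is $(B,\delta)$-reachable from $r$. So each round of Step 1 multiplies the total weight by at most $1-1/(2\rho)$. A node lying in $k$ of the sets therefore satisfies $2^{-k}\le ne^{-m/(2\rho)}$. This gives $k\ge m/(2\rho)-\ln n\ge m/(4\rho)$.

For a uniformly random tuple, a given node lies in $U$ with probability at most $e^{-t/(4\rho)}\le1/\rho$. The second claim follows by taking expectations. □

### The Cost of the Greedy Phase

**Lemma 3.4** For the tuple of Lemma 3.3, Step 4 spends at most $6B(1+\ln n)$.

**Proof:** Let $T^*$ be a shortest path tree from $r$ under $S^*$. For an anchor $a$, let $U_a$ be the nodes of $U$ whose nearest anchor ancestor in $T^*$ is $a$. Since $r$ is an anchor, these sets partition $U$.

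Put $\lambda=\mathrm{dist}_{S^*}(r,a)$. The tree path from $a$ to a node of $U_a$ stays in $U_a\cup\{a\}$ and has delay at most $\delta-\lambda$. We claim that $\delta-\lambda\le\delta_a$.

- If $\lambda\ge x^2\delta$, then $\delta-\lambda\le(1-x^2)\delta\le\delta_a$, because $a$ is an anchor.
- If $\lambda<x^2\delta$, use $\mathrm{dist}_{S_0}(r,a)\le\lambda/x^2$. Then $\mathrm{dist}_{S_0}(r,a)+\delta-\lambda\le\delta+\lambda(x^{-2}-1)\le(2-x^2)\delta$.

For each anchor $a$, consider the candidate with $s=1$ exactly when $a\in S^*$, and with $\mathrm{cost}(S^*\cap U_a)\le b\le2\,\mathrm{cost}(S^*\cap U_a)$. In its calls, $U_a$ is $(b,\delta_a)$-reachable from $a$. Its gain is thus at least
$$\bigl(1-(1-1/\rho)^\rho\bigr)\,|U_a\cap W|\ge|U_a\cap W|/2.$$
The prices of these candidates sum to at most $B+2\rho\cdot B/\rho=3B$, and their gains sum to at least $|W|/2$. So the chosen candidate has ratio at most $6B/|W|$. Summing over the iterations gives the bound. □

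**Proof of Theorem 2.2:** By Lemma 3.3, $S_1\cup\dots\cup S_m$ has radius at most $(1+\eta)\delta$ and cost at most $mB$. Taking the cheapest such union over all $B$ that meet this radius gives the first guarantee. For the second, Lemma 3.4 shows that some recorded set costs at most $tB+6B(1+\ln n)=O(\log n)\cdot\mathrm{OPT}$.

For Radius Tree, let solutions be edge sets, and build $\mathcal B$ from edge costs. In Lemma 3.2 use states $(u,t)$ and price each arc by the cost of its edge. In Figure 1 use $s=0$ and $\delta_a=\delta$. In the analysis, let $T^*$ be an optimal tree and replace $\mathrm{cost}(S^*\cap X)$ by the cost of the edges joining the nodes of $X$ to their parents in $T^*$. Both lemmas then hold as before, and the stretch is $2+2\eta$. Output a shortest path tree of the purchased edges.

For the diameter problems, take any node as $r$ and apply the triangle inequality. □

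## 4 Hardness Results for Fixed $x$

### A Covering Lemma

A *projection game* consists of a bipartite graph with edge set $\mathcal E$ and no isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

**Theorem 4.1** ([2, 19]) Given a 3SAT formula $\psi$ and $0<s<1/2$, one can construct in time $|\psi|^{O(\log(1/s))}$ a projection game with the following property. If $\psi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $s$ fraction of them.

For a constant $\xi>0$ to be chosen later, put
$$H=\lceil(\log|\psi|)^{2/\xi}\rceil,\qquad \kappa=\frac1{11H^3},\qquad s=\frac{\kappa^4}{4H^2}.$$
We may assume that $H$ is large. The game has size $2^{O(H^\xi)}$.

Let $C$ be the set of (vertex, label) pairs. An *outcome* consists of an edge $e=(u,v)$ and a function $f:\Sigma\to\{0,1\}$. In this outcome, $(u,a)$ is *alive* if $f(\pi_e(a))=1$, and $(v,b)$ is alive if $f(b)=0$. No other pair is alive.

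Let $q(c)$ be the probability that $c$ is alive in a uniformly random outcome. This is half the probability that its vertex lies on $e$, so the $q$-values of the pairs of any labeling sum to 1. Some pair is alive in every outcome. A labeling that satisfies all edges has exactly one alive pair in every outcome.

For $y\in[0,\infty]$ define
$$\varphi(y)=-2\ln\frac{1+e^{-y}}2 .$$
This function is increasing and concave with $\varphi(0)=0$, so it is subadditive. It also satisfies
$$1-e^{-y}\le\varphi(y)\le\frac{4y}{4+y}.\tag{1}$$
The left inequality follows from $-\ln(1-z)\ge z$. For the right one compare derivatives: $2/(1+e^y)\le16/(4+y)^2$ is equivalent to $1+y+y^2/8\le e^y$.

**Lemma 4.2** Let $\psi$ be unsatisfiable. Let $Y:C\to[0,\infty]$ and $\Lambda=\sum_cq(c)\varphi(Y_c)$. For a uniformly random outcome,
$$\mathbb E\exp\Bigl(-\sum_{c\text{ alive}}Y_c\Bigr)\ge(1-H^{-2})e^{-\Lambda}-e^{-2H}.$$

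**Proof:** We may assume $\Lambda\le2H$, since otherwise the right side is negative. For $e=(u,v)$ put
$$\Phi_u=\sum_a\varphi(Y_{(u,a)}),\qquad X_e=\frac{\Phi_u+\Phi_v}2,\qquad K_e=\sum_a\varphi(Y_{(u,a)})\,\varphi(Y_{(v,\pi_e(a))}).$$
Then $\mathbb E X_e=\Lambda$.

Fix $e$, and let $A_b=\sum_{a:\pi_e(a)=b}Y_{(u,a)}$ and $B_b=Y_{(v,b)}$. The expectation over $f$ equals $\prod_b(e^{-A_b}+e^{-B_b})/2$. With $y=1-e^{-A_b}$ and $z=1-e^{-B_b}$, the factor for $b$ is
$$\Bigl(1-\frac y2\Bigr)\Bigl(1-\frac z2\Bigr)-\frac{yz}4\ \ge\ \Bigl(1-\frac y2\Bigr)\Bigl(1-\frac z2\Bigr)(1-yz)=e^{-(\varphi(A_b)+\varphi(B_b))/2}(1-yz).$$
By (1) and subadditivity, the terms $yz$ sum to at most $K_e$. Hence the product is at least $(1-K_e)e^{-X_e}$.

Label each vertex $u$ with $\Phi_u>0$ independently, choosing $a$ with probability $\varphi(Y_{(u,a)})/\Phi_u$. An edge with $X_e\le2H/\kappa$ and $K_e>\kappa$ is satisfied with probability
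$$\frac{K_e}{\Phi_u\Phi_v}\ge \frac{K_e}{X_e^2}\ge\frac{\kappa^3}{4H^2}.$$
By the choice of $s$, such edges form at most a $\kappa$ fraction. By Markov's inequality, so do the edges with $X_e>2H/\kappa$.

Thus $K_e\le\kappa$ on a fraction $P\ge1-2\kappa$ of the edges. Jensen's inequality on these edges bounds the expectation below by
$$(1-\kappa)Pe^{-\Lambda/P}\ge(1-3\kappa)e^{-(1+4\kappa)\Lambda}\ge(1-11\kappa H)e^{-\Lambda}.\qquad\square$$

### A Potential Function Argument

Let $T$ be the tree of sequences over $C$ of length at most $H$. For $v=(c_1,\dots,c_j)$ put $p(v)=q(c_1)\cdots q(c_j)$. Give the edge from $v$ to its parent the *weight* $p(v)/H$, and write $w(F)$ for the weight of an edge set $F$.

Given outcomes $\omega_1,\dots,\omega_H$, call $v$ alive if each $c_i$ is alive in $\omega_i$. The set of alive leaves is a *group*, and it is never empty. Fix a constant $\theta\in(0,1)$. A group *avoids* $F$ if the path from the root to each of its leaves contains fewer than $\theta H$ edges of $F$.

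**Lemma 4.3** Let $\psi$ be unsatisfiable. For independent uniform outcomes, the group avoids $F$ with probability at least
$$(1-1/H)\exp\Bigl(-\frac{4w(F)}{\theta^2H}\Bigr)-He^{-2H}.$$

**Proof:** Call a node *marked* if its parent edge is in $F$. Its *rank* is the number of edges of $F$ on its root path. Put $m=\lceil\theta H\rceil$. Define $z(v)=\infty$ if $v$ has rank at least $m$. Otherwise define
$$z(v)=\sum_cq(c)\,\varphi(z(vc)),$$
which is read as $0$ at a leaf.

Let $Z_j$ be the sum of $z(v)$ over the alive nodes of depth $j$. Condition on $\omega_1,\dots,\omega_j$, and apply Lemma 4.2 with $Y_c=\sum_vz(vc)$, summed over those nodes. Subadditivity gives $\Lambda\le Z_j$, so
$$\mathbb Ee^{-Z_{j+1}}\ge(1-H^{-2})\,\mathbb Ee^{-Z_j}-e^{-2H}.$$
The variable $e^{-Z_H}$ is the indicator that the group avoids $F$. It therefore suffices to prove $z(\text{root})\le4Hw(F)/m^2$.

Let $Q(v)$ be the sum of $p(v')/p(v)$ over the marked proper descendants $v'$ of $v$. Then $Q(\text{root})=Hw(F)$ and
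$$Q(v)=\sum_cq(c)\bigl(Q(vc)+[vc\text{ marked}]\bigr).$$
We show by induction from the leaves that $k^2z(v)\le4Q(v)$ whenever $v$ has rank $m-k$ with $k\ge1$. This is clear at a leaf. Otherwise consider a child $vc$, and write $z=z(vc)$.

- If $vc$ is unmarked, then $k^2\varphi(z)\le k^2z\le4Q(vc)$.
- If $vc$ is marked and $k=1$, then $\varphi(z)\le4$.
- If $vc$ is marked and $k\ge2$, then Cauchy–Schwarz gives $k^2\le\bigl((k-1)^2z+4\bigr)(1/z+1/4)$ for $z>0$. By (1), $k^2\varphi(z)\le(k-1)^2z+4\le4Q(vc)+4$. This also holds for $z=0$.

Multiplying by $q(c)$ and summing completes the induction. At the root, $k=m$. □

Let $N=2^{O(H^{1+\xi})}$ be the number of nodes of $T$. Draw a list $\mathcal G$ of $M=100\cdot3^HN$ independent random groups.

**Lemma 4.4** If $\psi$ is satisfiable, some subtree of weight 1 containing the root meets every group. If $\psi$ is unsatisfiable, then with probability at least $3/4$ the following hold for all $F$.

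(i) If $w(F)\le\theta^2H^2/4$, some group of $\mathcal G$ avoids $F$.

(ii) If $w(F)\le\theta^2H/40$, at least $3/4$ of the groups of $\mathcal G$ avoid $F$.

**Proof:** In the satisfiable case, take all sequences of pairs from a satisfying labeling. Each depth contributes weight $1/H$, and one leaf is alive for any outcomes.

In the unsatisfiable case, Lemma 4.3 gives an avoidance probability of at least $e^{-H}/2$ in (i) and at least $0.85$ in (ii). For a fixed $F$, (i) fails with probability at most $e^{-50N}$. By Hoeffding's inequality, (ii) fails with probability at most $e^{-M/50}\le e^{-6N}$. There are at most $2^N$ sets $F$. □

### The Network

We first describe a network in which edges are bought. Its parameters are an integer $h\ge1$ and a rational $0<\mu\le1/h$. Put $\nu=\mu/x^2$.

A *signature* is a sequence $\sigma$ of at most $h$ members of $\mathcal G$. Each signature has a *block* of nodes $V_\sigma$, containing a set $I_\sigma$ of *entries*. The empty signature has the single entry $r$.

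- If $|\sigma|<h$, each entry in $I_\sigma$ is the root of its own copy of $T$, and $V_\sigma$ is the union of these copies. A tree edge of weight $w$ costs $w/(hM^{|\sigma|})$. Its length is $\mu/H$ if it is bought and $\nu/H$ otherwise.
- For each such copy, each $g\in\mathcal G$ and each leaf of the copy belonging to $g$, create a new entry in $I_{\sigma g}$. Join it to that leaf by a free *connector* of length 0.
- If $|\sigma|=h$, then $V_\sigma$ consists of $I_\sigma$ and one further node $t_\sigma$.
- Each entry in $I_\sigma$ is joined to every other node of $V_\sigma$ by a free *bypass* of length $1-|\sigma|\mu$.

If $\psi$ is satisfiable, cost 1 suffices for radius 1. Indeed, suppose that some entry of $\sigma$ is within $|\sigma|\mu$ of $r$. Buy the subtree of Lemma 4.4 in its copy. Then every $\sigma g$ has an entry within $(|\sigma|+1)\mu$ of $r$. Each of the $h$ levels costs $1/h$, and the bypasses bring all nodes within distance 1.

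For an arbitrary set $F$ of bought edges, let $F_\sigma$ consist of the edges of $T$ bought in at least one copy in $V_\sigma$. Let $L(\sigma)$ be the distance from $r$ to $I_\sigma$.

**Lemma 4.5** Let $|\sigma|=i<h$. If $g$ avoids $F_\sigma$, then
$$L(\sigma g)\ge L(\sigma)+\min\{(1-\theta)\nu,\ 1-i\mu\}.$$

**Proof:** The union of the blocks whose signatures begin with $\sigma$ can be entered and left only through $I_\sigma$. Take a shortest simple path from $r$ to $I_{\sigma g}$, and let $P$ be its part from its last node in $I_\sigma$ onwards. Then $P$ stays in this union.

If $P$ uses no bypass, it descends one copy of $T$ from its root to a leaf of $g$. More than $(1-\theta)H$ of those edges are not bought, so its length is at least $(1-\theta)\nu$.

Otherwise its first bypass lies in a block whose signature has some length $j\ge i$. Reaching that block takes length at least $(j-i)\mu$, and the bypass adds $1-j\mu$. □

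**From edges to nodes.** Give every existing node cost 0. A free edge of length $\ell$ gets delay $\ell/x^2$. Replace each tree edge by a path of three edges with delays $0$, $\nu/H$, $0$. Each of the two new nodes on this path gets the cost of the tree edge.

In the satisfiable case, upgrade all old nodes and both new nodes of every bought edge. This gives radius at most 1 at cost 2. Conversely, given $S$, let $F$ be the set of tree edges with an upgraded new node. Then $F$ costs at most $\mathrm{cost}(S)$, and distances between old nodes under $S$ are at least those under $F$. For constant $h$, the network has $\log n=O(H^{1+\xi})$.

**Proof of Theorem 2.3:** Take $\delta=1$ and $\xi=\varepsilon/2$. Then $\log^{2-\varepsilon}n=o(H^2)$ and $\log^{1-\varepsilon}n=o(H)$. Suppose first that $\psi$ is unsatisfiable and that (i) and (ii) of Lemma 4.4 hold.

(a) Choose $h=1$, $\mu=x^2$ and $\theta<2-x^2-\alpha$, so that $\nu=1$. If $F$ costs at most $\theta^2H^2/4$, some $g$ avoids it. By Lemma 4.5, the distance to $t_g$ is at least $(1-\theta)+(1-x^2)>\alpha$.

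(b) Choose $\mu=1/h$, with constants $h$ and $\theta$ satisfying $(1-\theta)(1-x^{-2}/h)\,x^{-2}>\alpha$. Define $b(\sigma)=0$ if $|\sigma|=h$, and otherwise
$$b(\sigma)=w(F_\sigma)+\frac1M\sum_gb(\sigma g).$$
Then $b(\emptyset)$ is at most $h$ times the cost of $F$. Suppose $F$ costs at most $\theta^2H/(40h2^h)$.

We build $\sigma$ one group at a time, maintaining $b(\sigma)\le2^{|\sigma|}b(\emptyset)$. This invariant gives $w(F_\sigma)\le\theta^2H/40$, so at least $3/4$ of the groups avoid $F_\sigma$. At least half of the groups satisfy $b(\sigma g)\le2b(\sigma)$. We append a group with both properties.

At least $h-x^{-2}$ of the indices $i\in\{0,\dots,h-1\}$ satisfy $1-i/h\ge\nu$. By Lemma 4.5, the final signature has $L(\sigma)\ge(h-x^{-2})(1-\theta)\nu>\alpha$.

So radius $\alpha$ requires cost $\Omega(H^2)$ in (a) and $\Omega(H)$ in (b). For satisfiable $\psi$, however, $\mathrm{OPT}\le2$. An approximation as in the theorem would give a quasi-polynomial time test that accepts every satisfiable formula and rejects every other formula with probability at least $3/4$. By self-reducibility of 3SAT, this implies $\mathsf{NP}\subseteq\mathsf{ZPQP}$.

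For the diameter, glue two copies of the network at $r$ and set $\delta=2$. In the satisfiable case, $\mathrm{OPT}\le4$. In the other case, a set within the cost bounds above leaves a node at distance more than $\alpha$ from $r$ in each copy. □

## 5 Hardness Results for Trees of Bounded Diameter

Unbought edges are now unusable. We build a network in which a good solution is a single path that serves all $H$ scales at once. When $\psi$ is unsatisfiable, a path bought at one scale serves only an $O(1/t)$ fraction of its region $t$ scales further down. A solution must therefore keep buying new paths.

### The Network

We first shrink the space of outcomes. By [17], one can construct deterministically a multiset of $\mathrm{poly}(|\Sigma|,H)$ functions $f:\Sigma\to\{0,1\}$ on which every nontrivial Fourier character has mean at most $H^{-2}$ in absolute value. Add the complement of each function, which preserves this property. Let $\Omega$ be the product of $\mathcal E$ with this multiset. Then $|\Omega|=2^{O(H^\xi)}$, and each pair $c$ is alive in exactly $q(c)|\Omega|$ members of $\Omega$.

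For fixed $e$, the random variable in Lemma 4.2 has the form $\prod_bg_b(f(b))$ with $0\le g_b\le1$. The absolute values of the Fourier coefficients of $g_b$ sum to $\max g_b\le1$. Hence those of the product sum to at most 1, and passing to $\Omega$ changes its mean by at most $H^{-2}$. So for unsatisfiable $\psi$,
$$\mathbb E_{\omega\in\Omega}\exp\Bigl(-\sum_{c\text{ alive}}Y_c\Bigr)\ge e^{-\Lambda}-3H^{-2}.\tag2$$

Put $R=2^{\lceil H^\xi\rceil}\ge16$ and $\Gamma=\Omega\times\{1,\dots,R\}$. Let $u_1,\dots,u_K$ be the vertices of the game. We define graphs $J_t$, each with a left and a right *port*.

The graph $J_0$ is a single *basic edge*. Its two ends are its ports and also its *junctions*.

The graph $J_{t+1}$ has junctions $z_0,\dots,z_K$, of which $z_0$ and $z_K$ are the ports. For each pair $c=(u_i,a)$ it has a *strand* from $z_{i-1}$ to $z_i$. The strand is a left-to-right chain of disjoint copies of $J_t$. Their ports are joined to each other and to the two junctions by *connectors*. The chain has one copy for each $(\omega,k)\in\Gamma$ such that $c$ is alive in $\omega$. The copies for $(\omega,1),\dots,(\omega,R)$ are consecutive and appear in this order.

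The network is $J_H$, with its left port as $r$. Each copy of $J_{H-j}$ in it has *depth* $j$ and a *signature* in $\Gamma^j$, which lists the members of $\Gamma$ used to reach it in the recursion. Many copies may share a signature.

Basic edges have cost $|\Gamma|^{-H}$ and length 0. Connectors have cost 0 and length 0. Finally, for each signature $\sigma$, join each port of each copy with signature $\sigma$ to every other junction of all copies with that signature. These *bypasses* have cost 0 and length 1. Parallel edges can be avoided by subdividing with free edges of length 0. We have $\log n=O(H^{1+\xi})$.

A simple path between the ports of $J_{t+1}$ chooses one strand for each $u_i$, that is, a labeling. The $q$-values of a labeling sum to 1, so the path passes through exactly $|\Gamma|$ copies of $J_t$.

If $\psi$ is satisfiable, use a satisfying labeling at every depth. The resulting path has cost 1 and length 0, and it passes through one copy of every signature. With the bypasses it yields a spanning tree of cost at most 1, radius at most 1 and diameter at most 2.

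From now on let $\psi$ be unsatisfiable, and let $F$ be a set of bought basic edges. We allow all free edges to be used. A copy is *crossed* if its ports are joined inside it by connectors and edges of $F$. A signature is crossed if some copy with that signature is crossed. Let $p_j$ be the fraction of $\Gamma^j$ that is crossed.

### Few Signatures Are Crossed

**Lemma 5.1** $\sum_{j=1}^Hp_j\le8(1+\ln H)\,\mathrm{cost}(F)$.

**Proof:** For each crossed copy of depth less than $H$, fix a simple crossing path. The $|\Gamma|$ copies of the next depth on this path are crossed, and we call them its *children*. A crossed copy that is nobody's child is a *founder*.

A founder of depth $i$ has $|\Gamma|^{H-i}$ descendants among the edges of $F$. Different founders have disjoint sets of descendants. Hence
$$\sum_{\text{founders}}|\Gamma|^{-\text{depth}}\le\mathrm{cost}(F).\tag3$$

Fix a founder of depth $i$, and let $1\le t\le H-i$. Extend its signature by $t$ independent uniform members of $\Gamma$. Let $N_j$ be the number of its descendants in generation $j$ whose signature agrees with this extension. Thus $N_0=1$.

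Condition on the first $j$ choices. Each of the $N_j$ copies has a labeling, given by its crossing path. Let $n_c$ count the labelings that contain the pair $c$. Then
$$\sum_cq(c)\,n_c=N_j\qquad\text{and}\qquad N_{j+1}=\sum_{c\text{ alive}}n_c.$$
Apply (2) with $Y_c=yn_c$, where $y\in[0,\infty]$ and $\infty\cdot0=0$. Since $\varphi(yn_c)\le n_c\varphi(y)$, we obtain
$$\mathbb Ee^{-yN_{j+1}}\ge\mathbb Ee^{-\varphi(y)N_j}-3H^{-2}.$$

By (1), $1/\varphi(y)\ge1/y+1/4$. So $t$ applications of $\varphi$ take $\infty$ to at most $4/t$. Iterating the last inequality from $y=\infty$ gives
$$\Pr[N_t=0]\ge e^{-4/t}-3tH^{-2}\ge1-7/t.$$

The descendants of this founder therefore contribute at most $(7/t)|\Gamma|^{-i}$ to $p_{i+t}$. The founder itself contributes at most $|\Gamma|^{-i}$ to $p_i$. Every crossed copy is a founder or descends from one. Sum over $t$ and over the founders, and use (3). □

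### Uncrossed Signatures Force Long Routes

Let $L(\sigma)$ now be the distance from $r$ to the nearest port of a copy with signature $\sigma$.

**Lemma 5.2** If $\mathrm{cost}(F)\le H/(16(1+\ln H))$, then the average of $L(\sigma)$ over $\sigma\in\Gamma^H$ is at least $HR/32$.

**Proof:** Fix $\sigma\in\Gamma^{j-1}$ and $\omega\in\Omega$. Let $W_k$ be the set of all nodes in copies with signature $\sigma(\omega,k)$.

No bypass leaves $W_k$. Its left ports are joined by connectors to $W_{k-1}$ if $k>1$, and its right ports to $W_{k+1}$ if $k<R$. The union of the $W_k$ can be entered only at left ports of $W_1$ or right ports of $W_R$.

A path from $r$ to $W_k$ must first visit a port of signature $\sigma$. It must then pass through each of $W_1,\dots,W_{k-1}$, or through each of $W_R,\dots,W_{k+1}$, from a port on one side to a port on the other. A passage without a bypass stays in one copy and crosses it. So each uncrossed signature on the way adds at least 1 to the length.

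Consequently, $L(\sigma(\omega,k))-L(\sigma)$ is at least the smaller of the numbers of uncrossed indices below $k$ and above $k$. Suppose $u$ of the $R$ indices are uncrossed. Summing over $k$ gives
$$\sum_k\bigl(L(\sigma(\omega,k))-L(\sigma)\bigr)\ge\sum_{i=1}^u\min\{i-1,u-i\}\ge\frac{u^2-2u}4.$$

Over random $\sigma$ and $\omega$, the mean of $u$ is $R(1-p_j)$. By convexity, the average of $L$ grows by at least $R(1-p_j)^2/4-1/2$ from depth $j-1$ to depth $j$.

Lemma 5.1 gives $\sum_j(1-p_j)\ge H/2$, and hence $\sum_j(1-p_j)^2\ge H/4$. The total growth is at least $HR/16-H/2\ge HR/32$. □

**Proof of Theorem 2.4:** (a) Choose $\xi$ with $1+\xi=1/(1-\gamma-\varepsilon/2)$. Then $\gamma(1+\xi)<\xi$ and $(1-\gamma-\varepsilon)(1+\xi)<1$. Therefore
$$2^{\log^\gamma n}=o(R)\qquad\text{and}\qquad\log^{1-\gamma-\varepsilon}n=o(H/\log H).$$
Take $\delta=1$ for Radius Tree and $\delta=2$ for Diameter Tree. If $\psi$ is satisfiable, the assumed algorithm returns a tree of cost $o(H/\log H)$ and radius $o(R)$. If $\psi$ is unsatisfiable, Lemma 5.2 shows that no such tree exists. The reduction is deterministic and takes quasi-polynomial time, so $\mathsf{NP}\subseteq\mathsf{QP}$.

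For the upgrading problems, set $x=1/(HR|\Gamma|^H)$. Convert edges to nodes as in Section 4, giving the middle part of each basic edge the delay $HR$. In the satisfiable case, cost 2 gives radius at most 2 and diameter at most 4. In the other case, any route through a basic edge with no upgraded new node has delay at least $HR$. So Lemma 5.2 gives the same gap.

(b) Take $\xi=\varepsilon/2$. For each $\sigma\in\Gamma^H$, make one port of signature $\sigma$ a terminal of weight $|\Gamma|^{-H}$. The optimum is at most 2 if $\psi$ is satisfiable. Otherwise, by Lemma 5.2, it is $\Omega(H/\log H)$. Since $\log^{1-\varepsilon}n=o(H/\log H)$, the claim follows. □

**Remark 5.3** For the two tree problems, the exponent in Theorem 2.4(a) is matched in polynomial time by the clustering method of [11, 15], which we recall.

Maintain a set of representatives containing $r$, initially $V$. For each pair of them, compute by rounding a path of length at most $4\delta$ that costs no more than any path of length at most $2\delta$. Shortcutting an Euler tour of an optimal tree shows that a minimum spanning tree on these paths costs at most $2\,\mathrm{OPT}$. Buy it and root it at $r$. Keep $r$ and those other representatives whose depth lies in the least popular residue class modulo an integer $p\ge2$.

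Every representative is within $p$ tree edges of a kept one, and after $\lceil\log_pn\rceil$ rounds only $r$ remains. The stretch is $O(p\log_pn)$ and the cost factor is $O(\log_pn)$. Taking $\log_2p$ close to $\frac12\log^\gamma n$ gives, for large $n$, a $(2^{\log^\gamma n},\ O(\log^{1-\gamma}n))$-approximation.
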